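# The Cost of Improving on the Homogeneous Model for Feasible Monotone Mixed Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This article concerns monotone mixed complementarity problems (MCPs) that are feasible but need not be solvable. The homogeneous model of Lin and Yoshise [8], which grew out of [1, 15], returns a solution of a solvable problem and a certificate for a strongly infeasible one. A feasible monotone problem may be neither [10]. The path of the model then still supplies points with infeasibility $\delta$ and norm $O(1/\delta)$. We determine, up to logarithmic factors, how many evaluations of the map are needed to reach infeasibility $\delta$ at a smaller norm $R$.

Let the map be monotone and Lipschitz continuous, with a feasible point at which both the argument and the value have norm at most one. Let the cone have dimension $n$, and let $f$ be the largest dimension of a proper face. We prove the following:

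(a) As $\delta\to0$, there is a sharp threshold at $R\delta=1$. Above it, polynomially many evaluations suffice. At any fixed distance below it, every method needs a number exponential in the rank of the cone.

(b) For a fixed cone, no free variables and $32\le R\le1/\delta$, the optimal number of evaluations is, up to logarithmic factors,
$$(R\delta)^{-f/2}\max\{1,(R^2\delta)^{-(n-1-f)/2}\}.$$
When $f<n-1$, there is thus a second transition at $R=\delta^{-1/2}$.

(c) With a fixed positive number of free variables, this expression becomes $(R\delta)^{-n/2}$.

(d) All the lower bounds hold for randomized methods and for smooth problems that satisfy the assumptions of [8].

For linear conic programs, the information that a self-dual embedding gives in the undecided cases is studied in [9]; see also [7]. The recent homogeneous path of [3] leaves these cases unclassified. Oracle bounds for monotone variational inequalities, such as [16], concern approximate solutions. We know of no earlier bounds for the present task.

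Several of our tools are classical. The oracle model and the hiding of small bumps come from [12]. The upper bounds use Minty's parametrization [11], a regularization estimate in the manner of [2], the square-root estimate behind [14], and the scaling equation of [13]. The new ingredients are the hard instances of Section 5 and the refinement step in Lemma 6.4.

## 2 Feasible MCPs over symmetric cones

Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$ with dimension $n$, rank $r$ and identity $e$. We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. A primitive idempotent $c$ gives the orthogonal Peirce decomposition
$$V=\Re c\oplus V(c,\tfrac12)\oplus V(c,0).$$
The spaces $V(c,0)$ are the spans of the maximal proper faces of $K$, so $f=\max_c\dim V(c,0)$ (cf. [5]). For a positive definite operator $Q$, put $\|v\|_Q:=\langle v,Qv\rangle^{1/2}$.

Write $D:=K\times\Re^m$ and $u=(x,z)$. Given $\psi=(\psi_1,\psi_2):D\to V\times\Re^m$, the MCP asks for $(x,y,z)\in K\times K\times\Re^m$ with
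$$F(x,y,z):=(y-\psi_1(u),\psi_2(u))=0,\qquad x\circ y=0.$$
We measure the infeasibility of $u\in D$ by
$$\operatorname{res}(u):=\min_{y\in K}\|F(x,y,z)\|=\operatorname{dist}(\psi(u),K\times\{0\}).$$
Let $L\ge1$, $R\ge3$ and $0<\delta\le1$. We call a point $u\in D$

- *feasible* if $\operatorname{res}(u)=0$,
- *acceptable* if $\operatorname{res}(u)\le\delta$ and $\|u\|\le R$.

Our problem class is the following.

**Assumption 2.1** (i) *$\psi$ is monotone on $D$, i.e., $\langle u-u',\psi(u)-\psi(u')\rangle\ge0$ for all $u,u'\in D$.*

(ii) *$\psi$ is $L$-Lipschitz continuous on $D$.*

(iii) *There is a feasible point $\bar u$ with $\|\bar u\|\le1$ and $\|\psi(\bar u)\|\le1$.*

Any feasible problem satisfies (iii) after rescaling $u$ and $\psi$.

A *method* knows $K,m,L,R,\delta$ and evaluates $\psi$ at adaptively chosen points of $D$, which may have any norm. It may be randomized. For every $\psi$ satisfying Assumption 2.1, it must output an acceptable point with probability at least $1/2$. Its *cost* is the largest number of evaluations it makes. Other computation is not counted.

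## 3 The homogeneous model

With $u=(x,z)/\tau$, the model of [8] uses the map
$$F_{\rm H}(x,\tau,y,\kappa,z):=\big(y-\tau\psi_1(u),\ \kappa+\tau\langle\psi(u),u\rangle,\ \tau\psi_2(u)\big).$$
Its path is defined in the interior of the cones by
$$F_{\rm H}=tF_{\rm H}(e,1,e,1,0),\qquad x\circ y=te,\qquad\tau\kappa=t,\qquad t\in(0,1].\tag{1}$$
Theorem 4.2(i) of [8] states that (1) defines a bounded path if $F_{\rm H}$ has three properties.

- It is *equilevel-monotone*: two points with the same value satisfy $\langle x-x',y-y'\rangle+(\tau-\tau')(\kappa-\kappa')\ge0$.
- It is *$z$-bounded*: $z$ stays bounded whenever the other variables and $F_{\rm H}$ do.
- It is *$z$-injective*: it is injective in $z$ when the other variables are fixed.

The first property holds whenever $\psi$ is monotone [8, Proposition 4.3]. The next estimate is a monotone analogue of those in [9], and it gives the rate that we try to improve.

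**Proposition 3.1** *Suppose that $\psi$ is monotone, a feasible point exists, and (1) defines a bounded path. Then for every $\delta\in(0,1]$, some point $u=(x,z)/\tau$ of the path has $\operatorname{res}(u)\le\delta$ and $\|u\|=O(1/\delta)$. The implied constant depends on the problem.*

*Proof.* Put $b:=(e,0)-\psi(e,0)$ and $b_0:=1+\langle\psi_1(e,0),e\rangle$. By (1),
$$\psi(u)=(y/\tau,0)-\kappa b,\qquad\langle\psi(u),u\rangle=\kappa b_0-\kappa/\tau.$$
If $\bar u$ is feasible, then $\langle u,\psi(\bar u)\rangle\ge0$ and $\langle\bar x,y\rangle\ge0$. Monotonicity therefore gives
$$\kappa/\tau\le\langle\bar u,\psi(\bar u)\rangle+\kappa(b_0+\langle\bar u,b\rangle)=O(1).$$
Hence $\kappa^2=t\kappa/\tau\to0$ and $\|u\|=O(1/\tau)=O(1/\kappa)$. Since $\operatorname{res}(u)\le\kappa\|b\|$, it suffices to choose $t$ with $\kappa=\delta/(1+\|b\|)$. ∎

## 4 Main results

Define
$$N:=\begin{cases}(R\delta)^{-f/2}\max\{1,(R^2\delta)^{-(n-1-f)/2}\}&\text{if }m=0,\\ (R\delta)^{-n/2}&\text{if }m\ge1.\end{cases}$$
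Both theorems below refer to the class in Assumption 2.1.

**Theorem 4.1** *For every symmetric cone $K$ there are positive constants $c_0,C,L_0$, depending only on $K$, such that the following hold for $m\ge0$, $L\ge L_0$ and $32\le R\le1/\delta$.*

(i) *Every method has cost at least $c_0N-1$.*

(ii) *Some deterministic method has cost at most $C(m+1)N(\log R)^C\log(L/\delta)$.*

**Theorem 4.2** *Let $K$ be any symmetric cone, $m\ge0$ and $L\ge3$.*

(i) *If $(R-2)\delta\ge1$, some deterministic method has cost $O((n+m)\log(LR/\delta))$, with an absolute implied constant.*

(ii) *If $(R+1)\delta\le1-2\varepsilon$ with $0<\varepsilon<1/2$, every method has cost at least $\frac13\exp(\varepsilon^2(r-1)/36)-1$.*

Table 1 lists $N$ for the usual cones. For a second-order cone and $R\ge\delta^{-1/2}$, a single free variable raises the exponent from $1/2$ to $n/2$.

Table 1: The value of $N$.

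| Problem | $R\le\delta^{-1/2}$ | $\delta^{-1/2}\le R\le\delta^{-1}$ |
|---|---|---|
| $\Re^n_+$, $m=0$ | $(R\delta)^{-(n-1)/2}$ | $(R\delta)^{-(n-1)/2}$ |
| second-order cone, $m=0$ | $(R\delta)^{-1/2}(R^2\delta)^{-(n-2)/2}$ | $(R\delta)^{-1/2}$ |
| $S^r_+$, $m=0$ | $(R\delta)^{-r(r-1)/4}(R^2\delta)^{-(r-1)/2}$ | $(R\delta)^{-r(r-1)/4}$ |
| any $K$, $m\ge1$ | $(R\delta)^{-n/2}$ | $(R\delta)^{-n/2}$ |

Assumption 2.1 does not mention $F_{\rm H}$. The next proposition shows that imposing the hypotheses of [8] does not make the task easier.

**Proposition 4.3** (i) *Both lower bounds hold for $C^\infty$ maps $\psi$ whose $F_{\rm H}$ is equilevel-monotone, $z$-bounded and $z$-injective. They remain valid if an evaluation also returns all derivatives of $\psi$.*

(ii) *In Theorem 4.1(i), $\psi$ can moreover be taken to be the gradient of a convex function on $V\times\Re^m$.*

In the proofs we write $\sigma:=\delta/R$. Unless stated otherwise, $C$ and implied constants depend only on $K$.

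## 5 Proofs of the lower bounds

**Lemma 5.1** *Let $\psi^0$ be a map with no acceptable point. Let $\psi^1,\dots,\psi^M$ satisfy Assumption 2.1, with $\psi^j=\psi^0$ outside a closed set $U_j$. If each point of $D$ lies in at most $pM$ of the sets $U_j$, then every method has cost at least $1/(2p)-1$, even if it receives all derivatives.*

*Proof.* Let the cost be $q$. Fix the random choices and run the method on $\psi^0$, allowing at most $q$ evaluations. Its queries and output meet at most $(q+1)pM$ of the sets $U_j$. For every other $j$, the run on $\psi^j$ is identical and gives no acceptable point. Averaging over $j$ and the random choices yields $(q+1)p\ge1/2$. ∎

**Proof of Theorem 4.1(i).** If $m=0$ and $r=1$, then $N=1$ and there is nothing to prove, so we exclude this case. Put $\Lambda:=\sqrt r\,R$ and $o:=e/(2\sqrt r)$. Then $o\in\operatorname{int}K$ and $\|o\|=1/2$.

*Step 1: a family of convex functions.* Fix $\theta_0,\Theta_0\in C^\infty(\Re)$ with the following properties:

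- $\theta_0(s)=s$ and $\Theta_0(s)=0$ for $|s|\le1$;
- $|\theta_0|\le2$ and $\Theta_0''\ge|\theta_0''|$;
- $\theta_0'$ and $\Theta_0''$ have compact support.

For example, let $\theta_0'$ fall from $1$ to $0$ on $3/2\le|s|\le2$, and let $\Theta_0''$ be a large bump supported in $1<|s|<3$. Set $\theta(s):=\Lambda\theta_0(s/\Lambda)$ and $\Theta(s):=\Lambda\Theta_0(s/\Lambda)$.

Let $H\subseteq V$ be a subspace with orthogonal projection $\Pi$, and let $Q\succeq I$ act on $H$. Let $y_o\in V$, and let $\xi=\xi(u)$ be a linear function. Suppose that $h\in C^\infty(H)$ satisfies
$$|h|\le1,\qquad|\nabla^2h(\eta)[v,v]|\le\|v\|_Q^2/(4\Lambda)\quad(\eta,v\in H).\tag{2}$$
Define
$$\varphi_h(u):=\langle y_o,x\rangle+\max_{\eta\in H}\Big\{\langle x-o,\eta\rangle+\theta(\xi)h(\eta)+\Theta(\xi)-\tfrac12\|\eta\|_Q^2\Big\}.$$
For each $\eta$ the expression in braces is convex in $u$, because $\Theta''\ge|\theta''|$ and $|h|\le1$. Thus $\varphi_h$ is convex.

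Since $|\theta|\le2\Lambda$, the Hessian of that expression in $\eta$ is at most $-Q/2$. The maximizer $\eta_h(u)$ is therefore the unique solution of
$$Q\eta=\Pi(x-o)+\theta(\xi)\nabla h(\eta),\tag{3}$$
and it is $C^\infty$ by the implicit function theorem. With $\eta=\eta_h(u)$,
$$\nabla\varphi_h(u)=(y_o+\eta,0)+\big(\theta'(\xi)h(\eta)+\Theta'(\xi)\big)\nabla\xi.\tag{4}$$
If $|\xi|\le\Lambda$, the coefficient of $\nabla\xi$ equals $h(\eta)$.

*Step 2: the data.* Let $\alpha>0$ be a sufficiently small constant depending only on $K$. Let $\chi:H\to[0,1]$ be a fixed smooth function that equals $1$ on the ball of radius $1/2$ and has support in the open unit ball.

If $m\ge1$, take $H=V$, $Q=I$, $y_o=o$ and $\xi=z_1$, and let $k$ be the zero function on $H$.

If $m=0$, choose a primitive idempotent $c$ with $\dim V(c,0)=f$, and take
$$H=V(c,0)\oplus V(c,\tfrac12),\qquad Q=I\oplus TI,\qquad y_o=\frac{e-c}{2\sqrt r},\qquad\xi=\langle e,x\rangle,$$
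where $T\ge1$ is chosen below. Put
$$\ell(\eta):=-\lambda_{\min}(y_o+\eta),\qquad k(\eta):=\chi\big(Q\eta/(2\alpha)\big)\,\ell(\eta).$$
Since $\langle c,y_o+\eta\rangle=0$, we have $0\le k\le\ell$ on $H$.

The smallest eigenvalue of $y_o$ is simple, so $\ell$ is analytic near $0$. It vanishes at all small $v\in V(c,0)$. As $\ell\ge0$, its gradient vanishes there too. Hence, for small $v\in V(c,0)$ and $v'\in V(c,\frac12)$,
$$\ell(v+v'/T)=T^{-2}\int_0^1(1-s)\,\nabla^2\ell(v+sv'/T)[v',v']\,ds.$$
It follows that the function $v\mapsto k(Q^{-1}v)$ and its first two derivatives are $O(T^{-2})$ on $H$. Since $\|Q\|\le T$,
$$k=O(T^{-2}),\qquad\|\nabla k\|=O(T^{-1}),\qquad|\nabla^2k[v,v]|\le CT^{-2}\|Qv\|^2\le CT^{-1}\|v\|_Q^2.$$
Take $T=C_1R$, with the constant $C_1$ so large that
$$0\le k\le\tfrac12,\qquad\|\nabla k\|\le\alpha,\qquad|\nabla^2k[v,v]|\le\|v\|_Q^2/(8\Lambda).\tag{5}$$
In both cases, (5) holds and $\|u\|\le R$ implies $|\xi|\le\Lambda$.

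*Step 3: the instances.* Let $\rho^2:=C_2R\delta$ for a large constant $C_2$. Choose as many points $p_1,\dots,p_M\in H$ as possible with
$$\|Qp_j\|\le\alpha,\qquad\|p_i-p_j\|_Q\ge2\rho\quad(i\ne j).$$
If $m\ge1$, then $M\ge\rho^{-n}/C$. If $m=0$, the allowed values of $Q^{1/2}p_j$ include a product of two balls. One has dimension $f$ and radius $\alpha/2$, and the other has dimension $n-1-f$ and radius $\alpha/(2\sqrt T)$. Packing the two balls separately gives
$$M\ge C^{-1}\rho^{-f}\max\{1,(\rho\sqrt T)^{-(n-1-f)}\}.$$
Thus $M\ge N/C$ in both cases. Define
$$h_0:=k-2\delta,\qquad h_j(\eta):=h_0(\eta)+2\delta\,\chi\big(Q^{1/2}(\eta-p_j)/\rho\big)\quad(j\ge1),$$
$$\psi^j(u):=\nabla\varphi_{h_j}(u)+(0,\sigma z/2)\quad(j\ge0).$$
The second derivative of each bump is bounded by $C\delta\rho^{-2}\|v\|_Q^2$, which is at most $\|v\|_Q^2/(8\Lambda)$ for large $C_2$. With (5) and $\delta\le1/32$, this gives (2). So every $\psi^j$ is the gradient of a $C^\infty$ convex function.

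We also have $\|\nabla h_j\|\le\alpha+C\delta\|Q\|^{1/2}/\rho=O(1)$. Differentiating (3) and using $Q-\theta(\xi)\nabla^2h_j\succeq I/2$ shows that $\eta_{h_j}$ is $O(1)$-Lipschitz. By (4), $\psi^j$ is $L_0$-Lipschitz for some $L_0$ depending only on $K$.

*Step 4: for $j\ge1$, the map $\psi^j$ satisfies Assumption 2.1(iii).* If $m\ge1$, take $\bar u=(o+p_j,0)$. Then $\eta=p_j$ solves (3), and $h_j(p_j)=0$. Hence $\psi^j(\bar u)=(o+p_j,0)$. For small $\alpha$, the vector $o+p_j$ lies in $K$ and has norm at most one.

If $m=0$, define $\bar x$ by
$$\langle e,\bar x-o\rangle=0,\qquad\Pi(\bar x-o)=Qp_j-\langle e,o\rangle\nabla k(p_j).$$
The map $x\mapsto(\langle e,x\rangle,\Pi x)$ is a linear isomorphism, so $\|\bar x-o\|\le C\alpha$ with $C$ independent of $\alpha$. Again $\eta=p_j$ solves (3), and
$$\psi^j(\bar x)=y_o+p_j+\ell(p_j)e\in K.$$
For small $\alpha$, we have $\bar x\in K$, and both $\bar x$ and $\psi^j(\bar x)$ have norm at most one.

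*Step 5: conclusion.* Let $u\in D$ with $\|u\|\le R$. If $m\ge1$, the first component of $\psi^0_2(u)$ is $-2\delta+\sigma z_1/2\le-3\delta/2$. If $m=0$, then with $\eta=\eta_{h_0}(u)$,
$$\lambda_{\min}(\psi^0(u))=-\ell(\eta)+k(\eta)-2\delta\le-2\delta.$$
So $\psi^0$ has no acceptable point.

Let $U_j$ be the set of $u$ for which $\eta_{h_0}(u)$ lies in the support of $h_j-h_0$. These sets are closed and pairwise disjoint. If $u\notin U_j$, then $\eta_{h_0}(u)$ also solves (3) for $h_j$, so $\psi^j(u)=\psi^0(u)$. Lemma 5.1 with $p=1/M$ completes the proof. ∎

**Proof of Theorem 4.2(ii).** Fix a Jordan frame $e_0,\dots,e_{r-1}$. For $x\in K$ put
$$\xi:=\langle e_0,x\rangle\ge0,\qquad v:=\sum_{i\ge1}\langle e_i,x\rangle e_i.$$
Given a smooth $1$-Lipschitz function $s$ with values in $[0,1]$, define
$$\psi_1(u):=v-\frac{s(v)^2}{1+\xi}\,e_0,\qquad\psi_2(u):=z.\tag{6}$$
This map is $3$-Lipschitz. To see that it is monotone, take two points and write $a=1+\xi$, $a'=1+\xi'$, $s=s(v)$ and $s'=s(v')$. Then
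$$(a-a')\Big(\frac{s'^2}{a'}-\frac{s^2}{a}\Big)=\frac a{a'}s'^2+\frac{a'}as^2-s^2-s'^2\ge-(s-s')^2\ge-\|v-v'\|^2.$$
Let $\psi^0$ be given by $s\equiv1-\varepsilon$. It has no acceptable point, because $\|u\|\le R$ implies $\operatorname{res}(u)\ge(1-\varepsilon)^2/(1+R)>\delta$.

Put $b:=\lceil8/\varepsilon\rceil\le9/\varepsilon$ and $k:=\lfloor(r-1)/b\rfloor$. If $k=0$, the claimed bound is negative, so assume $k\ge1$. Form $k$ disjoint blocks of size $b$ from $e_1,\dots,e_{r-1}$. Pick one element of each block, independently and uniformly, and let $\bar v$ be their sum divided by $\sqrt k$.

Choose $s$ with $s(\bar v)=0$ and $s(v)=1-\varepsilon$ whenever $\|v-\bar v\|\ge1-\varepsilon/2$. Then (6) satisfies Assumption 2.1 with $\bar u=\psi(\bar u)=(\bar v,0)$. It agrees with $\psi^0$ outside
$$U:=\{u\in D:\|v-\bar v\|\le1-\varepsilon/2\}.$$

Fix $u\in D$. If $v=0$, then $u\notin U$. Otherwise put $\hat v:=v/\|v\|$. If $u\in U$, then $1-\langle\hat v,\bar v\rangle^2\le(1-\varepsilon/2)^2$, and so $\langle\hat v,\bar v\rangle\ge\sqrt{\varepsilon/2}$.

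The random variable $\langle\hat v,\bar v\rangle$ has mean at most $b^{-1/2}\le\sqrt{\varepsilon/8}$. It is a sum of $k$ independent terms whose squared ranges sum to at most $1/k$. Hoeffding's inequality gives $\operatorname{Prob}(u\in U)\le\exp(-k\varepsilon/4)$. The claim now follows from Lemma 5.1 and $k\ge\varepsilon(r-1)/9-1$. ∎

These feasible instances do not depend on $R$ or $\delta$. They are unsolvable, since a solution would need both $s(v)=0$ and $v=0$. They therefore belong to the "other cases" of [8, Table 1].

**Proof of Proposition 4.3.** Only the properties of $F_{\rm H}$ remain to be checked. Equilevel-monotonicity follows from the monotonicity of $\psi$. The other two properties are vacuous if $m=0$. If $m\ge1$, then in each instance $\psi_2$ is strongly monotone in $z$, which gives $z$-injectivity. Moreover, $\tau\psi_2(x/\tau,z/\tau)$ is a fixed positive multiple of $z$ plus $O(\tau)$, which gives $z$-boundedness. ∎

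## 6 Proofs of the upper bounds

Let $\psi$ satisfy Assumption 2.1. Let $Q$ be positive definite on $V$ and let $w\in V$, with
$$\|Q\|\le R,\qquad\|Q^{-1}\|\le R,\qquad\|w\|\le4R.\tag{7}$$
Let $y(x)$ be the projection of $Q^{-1}(w-x)$ onto $K$ in the norm $\|\cdot\|_Q$, and put $d(x):=x-w+Qy(x)$. The usual properties of projections show that $-y(\cdot)$ is monotone and that
$$d(x)\in K,\qquad\langle d(x),y(x)\rangle=0,\qquad\|y(x)-y(x')\|_Q\le\|x-x'\|_{Q^{-1}}.\tag{8}$$
The map
$$G(u):=\psi(u)-(y(x),0)+\sigma u$$
is strongly monotone with modulus $\sigma$. Hence there is a unique $u^*\in D$ with $\langle G(u^*),u-u^*\rangle\ge0$ for all $u\in D$ [4, Theorem 2.3.3]. In particular $G(u^*)\in K\times\{0\}$, so
$$\operatorname{res}(u^*)\le\sigma\|u^*\|.\tag{9}$$
A *probe at $(Q,w)$* computes a point $\tilde u\in D$ with
$$\|\tilde u-u^*\|\le\zeta:=\frac{\delta}{6LR^2}.$$
It *succeeds* if $\tilde u$ is acceptable, and *fails* otherwise.

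**Lemma 6.1** *A probe takes $O((n+m)\log(LR/\delta))$ evaluations, with an absolute implied constant.*

*Proof.* This is the standard center-of-gravity argument. The map $G$ is $L_1$-Lipschitz with $L_1:=L+R+1$, and
$$\|u^*\|\le\|G(0)\|/\sigma\le R_1:=(1+L+4R^2)/\sigma.$$
On $S:=\{u\in D:\|u\|\le R_1\}$ we have $\|G\|\le2L_1R_1$.

Starting from $S$, evaluate $G$ at the centroid $u_i$ of the current set and discard the points $u$ with $\langle G(u_i),u-u_i\rangle>0$. If $G(u_i)=0$, then $u_i=u^*$ and we stop. Otherwise the cut removes at least the fraction $\exp(-1)$ of the volume [6].

Let $0<s<1/2$. After $O((n+m)\log(1/s))$ cuts, some point $u'$ of $(1-s)u^*+sS$ has been discarded, say at step $i$. Then
$$\sigma\|u_i-u^*\|^2\le\langle G(u_i),u_i-u^*\rangle\le\langle G(u_i),u'-u^*\rangle\le4sL_1R_1^2.$$
Return the iterate that minimizes $\|u-\operatorname{proj}_D(u-G(u))\|$. This quantity lies between $\frac{\sigma}{1+L_1}\|u-u^*\|$ and $(2+L_1)\|u-u^*\|$ (cf. the proof of [4, Theorem 2.3.3]). It therefore suffices to take $1/s$ to be a fixed power of $LR/\delta$. ∎

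Call $(\bar u,\bar y)\in D\times K$ an *anchor* if $\|\bar u\|\le3$, $\|\bar y\|\le3$ and
$$\langle u-\bar u,\psi(u)-(\bar y,0)\rangle\ge0\quad\text{for all }u\in D.$$
The point in Assumption 2.1(iii) gives an anchor with $\bar y=\psi_1(\bar u)$. Anchors are used only in the analysis.

**Lemma 6.2** *Let $(\bar u,\bar y)$ be an anchor, and let $\nu\in K$ satisfy $\langle\nu,\bar y\rangle=0$. Put*
$$\rho:=\|w-\bar x-Q\bar y+\nu\|_{Q^{-1}},\qquad\beta:=\|y(x^*)-\bar y\|_Q.$$

(i) *We have $\sigma\langle u^*,u^*-\bar u\rangle+\langle d(x^*),\bar y\rangle\le\rho\beta-\beta^2\le\rho^2/4$.*

(ii) *If $R\ge32$ and the probe fails, then*
$$\|u^*\|>R/2,\qquad\rho^2>R\delta/2,\qquad\beta\le\rho,\qquad\langle d(x^*),\bar y\rangle\le\rho^2/4.$$

*Proof.* (i) Write $y^*=y(x^*)$. The anchor inequality and $\langle G(u^*),u^*-\bar u\rangle\le0$ give
$$\sigma\langle u^*,u^*-\bar u\rangle\le\langle x^*-\bar x,y^*-\bar y\rangle.$$
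Substitute
$$x^*-\bar x=d(x^*)-\nu+(w-\bar x-Q\bar y+\nu)-Q(y^*-\bar y).$$
Then use $\langle d(x^*),y^*\rangle=0$, $\langle\nu,y^*-\bar y\rangle\ge0$ and the Cauchy–Schwarz inequality.

(ii) If $\|u^*\|\le R/2$, then (9) gives $\operatorname{res}(\tilde u)\le\delta/2+L\zeta\le\delta$, and the probe succeeds. So $\|u^*\|>R/2\ge2\|\bar u\|$, and
$$\sigma\langle u^*,u^*-\bar u\rangle\ge\sigma\|u^*\|^2/2>R\delta/8.$$
Since $\langle d(x^*),\bar y\rangle\ge0$, the remaining claims follow from (i). ∎

**Proof of Theorem 4.2(i).** Probe at $(I,0)$. Apply Lemma 6.2(i) with the anchor from Assumption 2.1(iii) and $\nu=0$, so that $\rho\le2$. We obtain
$$\|u^*\|(\|u^*\|-1)\le R/\delta\le R(R-2).$$
Thus $\|u^*\|\le R-1/2$, and (9) gives $\operatorname{res}(u^*)\le\delta-\delta/(2R)$. By the choice of $\zeta$, the probe succeeds. ∎

**Proof of Theorem 4.1(ii) for $m\ge1$.** Probe at $(I,w)$ for every $w$ in a $\sqrt{R\delta/2}$-net of the ball of radius $2$ in $V$. This takes $O((R\delta)^{-n/2})$ probes. With the same anchor and $\nu=0$, one of them has $\rho^2\le R\delta/2$. It succeeds by Lemma 6.2(ii). ∎

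From now on, $m=0$ and $32\le R\le1/\delta$. Two facts reduce the search. The anchor can be moved to the boundary of $K$, and a failed probe near the anchor identifies a face close to $\bar y$.

**Lemma 6.3** *There is an anchor $(\bar x,\bar y)$ with $\bar y$ on the boundary of $K$.*

*Proof.* Let $x_1$ be the point in Assumption 2.1(iii), and put $y_1:=\psi(x_1)$ and $v:=x_1+y_1$. For $s\in[0,1]$, let $x_s$ solve the variational inequality on $K$ for the strongly monotone map $x\mapsto\psi(x)+x-sv$. Put $y_s:=sv-x_s$. This agrees with the notation at $s=1$, and
$$\langle\psi(x_s)-y_s,x-x_s\rangle\ge0\quad(x\in K).$$
By monotonicity, $\langle x-x_s,\psi(x)-y_s\rangle\ge0$ for all $x\in K$, and also $\langle x_s-x_{s'},y_s-y_{s'}\rangle\ge0$.

Since $\|v\|\le2$, the last inequality shows that $x_s$ and $y_s$ are $2$-Lipschitz in $s$. Their norms are therefore at most $3$. Finally, $y_1\in K$ and $y_0=-x_0\notin\operatorname{int}K$, so some $y_s$ lies on the boundary of $K$. ∎

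Fix such an anchor. For $2/R\le g\le1$, call a pair $(Q,w)$

- *$g$-admissible* if $\|Q\|\le2/g$, $\|Q^{-1}\|\le2/g$ and $\|w\|\le3+3R$,
- *$g$-good* if in addition $\|w-\bar x-Q\bar y\|^2_{Q^{-1}}\le g$.

Admissible pairs satisfy (7).

**Lemma 6.4** *Let $2/R\le\gamma\le g\le1$ and $\gamma^2\ge g/R$. From a failed probe at a $g$-admissible pair, one can construct at most $C(g/\gamma)^{f/2}$ pairs that are $\gamma$-admissible, with no further evaluations. If the original pair is $g$-good, then one of the new pairs is $\gamma$-good.*

*Proof.* *Step 1: locating the anchor.* Let $\tilde x$ be the computed point, and put
$$b:=y(\tilde x),\qquad a:=w-Qb,\qquad d:=d(\tilde x)=\tilde x-a\in K.$$
In a spectral decomposition of $d$, let $c$ be a primitive idempotent belonging to the largest eigenvalue. Let $\Pi$ be the orthogonal projection onto $V(c,0)^\perp$, which has rank at least $n-f$. Define
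$$X:=\{x\in V:\|x\|\le3,\ \|x-a\|_{Q^{-1}}\le3\sqrt g\},$$
$$Y:=\{y\in V:\|y\|\le3,\ \|y-b\|_Q\le2\sqrt g,\ \|\Pi y\|^2\le24\sqrt r\,\gamma^2\}.$$
We claim that $(\bar x,\bar y)\in X\times Y$ if $(Q,w)$ is $g$-good.

Lemma 6.2(ii) with $\nu=0$, together with (8), gives
$$\|b-\bar y\|_Q\le\sqrt g+\sqrt R\,\zeta\le2\sqrt g,\qquad\langle d,\bar y\rangle\le g/4+3(1+R)\zeta\le g.$$
Since $a-\bar x=(w-\bar x-Q\bar y)-Q(b-\bar y)$, we get $\|a-\bar x\|_{Q^{-1}}\le3\sqrt g$. Hence $\|a\|\le3+3\sqrt2$, and
$$\|d\|\ge R/2-\zeta-\|a\|\ge R/2-8\ge R/4.$$
The largest eigenvalue of $d$ is at least $\|d\|/\sqrt r$, so
$$\langle c,\bar y\rangle\le4\sqrt r\,g/R\le4\sqrt r\,\gamma^2.$$
Multiplication by $c$ has eigenvalues $1,\frac12,0$ on the three Peirce spaces, and $3\bar y-\bar y^2\in K$. Therefore
$$\|\Pi\bar y\|^2\le2\langle c\circ\bar y,\bar y\rangle=2\langle c,\bar y^2\rangle\le6\langle c,\bar y\rangle\le24\sqrt r\,\gamma^2.$$
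This proves the claim. If $X$ or $Y$ is empty, we construct no pairs.

*Step 2: changing the metric.* Put
$$A:=I+Q^{-1}/g,\qquad B:=I+Q/g+\Pi/\gamma^2.$$
Then $X$ has diameter $O(1)$ in $\|\cdot\|_A$, and $Y$ has diameter $O(1)$ in $\|\cdot\|_B$. Let
$$\hat Q:=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2},\qquad\text{so that}\quad\hat QA\hat Q=B.$$
Since $A\succeq I$ and $B\succeq I$, we have $\hat Q^2\preceq B$ and $\hat Q^{-2}\preceq A$. Both $A$ and $B$ are at most $4\gamma^{-2}I$. Hence $\|\hat Q\|\le2/\gamma$ and $\|\hat Q^{-1}\|\le2/\gamma$.

Let $Z:=X+\hat QY$. Every pair $(\hat Q,\hat w)$ with $\hat w\in Z$ is $\gamma$-admissible. As $\|\hat Qv\|_A=\|v\|_B$, the set $Z$ has diameter $O(1)$ in $\|\cdot\|_A$. Thus $\hat Q^{-1/2}Z$ lies in a translate of the ellipsoid
$$\{v:\langle v,Sv\rangle\le C\},\qquad S:=\hat Q^{1/2}A\hat Q^{1/2}.$$

*Step 3: counting.* The operator $S^2=\hat Q^{-1/2}BA\hat Q^{1/2}$ has the same eigenvalues as $BA$. These are also the eigenvalues of $A^{1/2}BA^{1/2}$ and of $B^{1/2}AB^{1/2}$, so they are monotone in each positive semidefinite factor. We make two comparisons.

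- Comparing $(A,B)$ with $(Q^{-1}/g,\,Q/g)$ shows that all eigenvalues of $S$ are at least $1/g$.
- Comparing $(A,B)$ with $(I,\,\Pi/\gamma^2)$ shows that at least $n-f$ of them are at least $1/\gamma$.

So all semiaxes of the ellipsoid are $O(\sqrt g)$, and all but at most $f$ are $O(\sqrt\gamma)$. A maximal $\sqrt\gamma$-separated subset of $Z$ in the norm $\|\cdot\|_{\hat Q^{-1}}$ therefore has at most $C(g/\gamma)^{f/2}$ points $\hat w$. We output the corresponding pairs $(\hat Q,\hat w)$. If $(Q,w)$ is $g$-good, then $\bar x+\hat Q\bar y\in Z$, so one of them is $\gamma$-good. ∎

**Proof of Theorem 4.1(ii) for $m=0$.** The method stops at the first successful probe. Put
$$g_*:=\max\{R\delta,2/R\},\qquad g_0:=1,\qquad g_{j+1}:=\max\{\sqrt{g_j/R},\,g_*\}.$$
Then $g_j=\max\{R^{2^{-j}-1},g_*\}$, so $g_J=g_*$ for $J:=\lceil\log_2\log_2R\rceil$.

Let $\mathcal L_0$ consist of the pairs $(I,w)$ with $w$ in a $1$-net of the ball of radius $6$. One of them is $1$-good. For $j<J$, probe every pair in $\mathcal L_j$. If all these probes fail, form $\mathcal L_{j+1}$ by Lemma 6.4 with $(g,\gamma)=(g_j,g_{j+1})$. By induction, $\mathcal L_j$ contains a $g_j$-good pair, and
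$$|\mathcal L_j|\le C^{j+1}g_j^{-f/2}.$$

Finally, for each $(Q,w)\in\mathcal L_J$, consider the sphere $\|w'-w\|_{Q^{-1}}=\sqrt{g_*}$. Probe at $(Q,w')$ for every $w'$ in a $\sqrt{R\delta/2}$-net of this sphere, in the same norm. These pairs satisfy (7), and each sphere needs $O((g_*/(R\delta))^{(n-1)/2})$ of them.

Since $\bar y$ is on the boundary of $K$, there is a nonzero $\nu\in K$ with $\langle\nu,\bar y\rangle=0$. For the good pair in $\mathcal L_J$, the ray
$$\{\bar x+Q\bar y-s\nu:s\ge0\}$$
starts inside or on the sphere, so it meets the sphere. Hence some probe has $\rho^2\le R\delta/2$ in Lemma 6.2, applied with $s\nu$ in place of $\nu$. That probe succeeds.

After enlarging $C$, the total number of probes is at most
$$C^{J+2}g_*^{-f/2}\Big(\frac{g_*}{R\delta}\Big)^{(n-1)/2}=C^{J+2}(R\delta)^{-f/2}\max\Big\{1,\frac2{R^2\delta}\Big\}^{(n-1-f)/2}\le N(\log R)^{O(1)}.$$
Lemma 6.1 and $R\le1/\delta$ now give the stated cost. ∎
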